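# Learning Convex Sets Without the Dimension in the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial regression learns a convex set of total influence $I$ under the Gaussian distribution on $\mathbb R^n$ in time $n^{O(I)}$. Known ways of removing the dimension from this bound replace $I$ in the exponent by a higher power of $I$. We show that this loss is unnecessary. We prove two main results.

1. With membership queries, at any constant accuracy, these sets are agnostically learnable in time $\mathrm{poly}(n)\,I^{O(I)}$. The same algorithm agnostically learns intersections of $N$ halfspaces in time $\mathrm{poly}(n)\,N^{O(\log\log N)}$, where earlier query algorithms spend $N^{\Omega(\log N)}$.
2. For sets of measure at least $1/2$, the number of labels needed to reach error $\varepsilon$ is $n\exp(\widetilde\Theta(I/\varepsilon))$ when $n\ge(I/\varepsilon)^3$. The upper bound uses random examples, and the lower bound holds even against queries.

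## 1 INTRODUCTION

**Table 1: A guide to the results at constant accuracy.** Factors polynomial in $n$ are omitted.

| class | agnostic time with queries (Thm. 3) | labels required (Thm. 6) |
|---|---|---|
| intersections of $N$ halfspaces | $N^{O(\log\log N)}$ | $\widetilde\Omega(N)$ |
| total influence at most $I$ | $2^{O(I\log I)}$ | $2^{\Omega(I)}$ |
| geometric width at most $r$ | $2^{O(r^2\log r)}$ | $2^{\Omega(r^2)}$ |

The standard way to learn a convex set from Gaussian data is to fit a low-degree polynomial [Klivans et al., 2008]. Degree $d$ costs $n^d$, so the exponent carries a factor $\log n$ even when the target is simple. Two recent approaches remove this factor. One uses queries to find a relevant subspace [Diakonikolas et al., 2024]. The other replaces the target by a polyhedron whose number of facets is independent of $n$ [De et al., 2024; Nadimpalli, 2026].

Both approaches enlarge the exponent polynomially. The subspace can have dimension exponential in $d$, and the bound on the number of facets is exponential in $d^2$. This leaves open whether the dimension-free cost of learning is exponential in $d$ or in a higher power of $d$. We show that the first alternative holds up to a logarithmic factor, for both sample size and running time with queries. The remaining logarithm is discussed in Section 5.

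Section 2 reviews the learning models and earlier work. Section 3 gives two examples. Section 4 states the approximation theorem, the algorithms and the lower bound. Section 5 discusses their limits. All proofs appear in the supplementary materials.

## 2 BACKGROUND

### 2.1 Convex Sets in Gaussian Space

Let $\gamma$ be the standard Gaussian measure, and let $\Phi$ be the one-dimensional Gaussian distribution function. Norms and inner products of functions are taken with respect to $\gamma$. The letters $C,c$ denote positive absolute constants that may change between occurrences. Gaussian smoothing is the operator
$$P_tf(x)=\mathbb E_{Z\sim\gamma}\,f\big(e^{-t}x+\sqrt{1-e^{-2t}}\,Z\big).$$

The *total influence* of a convex set $K$ is
$$\mathbf I(K)=\mathbb E\big[\mathbf 1_K(X)(n-|X|^2)\big]=\frac{d}{d\lambda}\gamma(\lambda K)\Big|_{\lambda=1}.$$
It was studied, with a different normalizing constant, by De et al. [2022]. Cauchy–Schwarz gives $\mathbf I(K)\le\sqrt n$. A set has *geometric width* at most $r$ if it is an intersection of any number of halfspaces $\{\langle u,x\rangle\le h\}$ with $|u|=1$ and $0\le h\le r$.

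Klivans et al. [2008] showed that Gaussian surface area $S$ permits agnostic learning in time $n^{O(S^2/\varepsilon^4)}$. Pesenti et al. [2026] improved the degree to $\widetilde O(S^2/\varepsilon^2)$ by truncating a smoothed indicator, a device we also use.

De et al. [2024] gave dimension-free polyhedral approximations of sets of bounded width. Nadimpalli [2026] proved the optimal form of the underlying sparsification theorem. For width $r$ it gives $\exp(\widetilde O(r^4/\varepsilon^2))$ facets, and the learning bounds derived from it inherit at least this exponent.

### 2.2 Membership Queries

An agnostic query learner may evaluate an arbitrary measurable function $y:\mathbb R^n\to\{\pm1\}$ at points of its choice. With probability at least $2/3$, it must output a hypothesis of Gaussian error at most $\mathrm{opt}+\varepsilon$, where $\mathrm{opt}$ is the infimum of the errors in the class. The problem is *realizable* if $y$ belongs to the class. We count arithmetic operations on real numbers.

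Queries make realizable intersections of halfspaces tractable [Kwek and Pitt, 1998], because the learner can locate facets. Agnostic labels need not have facets to locate. For this case, Diakonikolas et al. [2024] obtain time polynomial in $n$ by reducing to a subspace of dimension $\mathrm{poly}(N/\varepsilon)$. Regression in that subspace has degree at least of order $\log N$, and so involves $N^{\Omega(\log N)}$ coefficients.

On the Boolean cube, DNF formulas of size $N$ have Fourier approximations with $N^{O(\log\log N)}$ terms at constant accuracy [Mansour, 1995]. Large coefficients can be found with queries [Kushilevitz and Mansour, 1993], and this gives agnostic learning [Gopalan et al., 2008]. We follow the same three-step plan, but without a preferred basis.

## 3 TWO MOTIVATING EXAMPLES

These examples are informal and are not used in the proofs.

### 3.1 Independent Facets

Intersect $N$ slabs with unknown orthonormal normals, with a common width chosen to make the measure $1/2$. All $N$ directions matter equally, and the required degree is of order $\log N$. Even a learner that knows the relevant subspace faces $N^{\Theta(\log N)}$ monomials.

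However, the number of violated slabs is approximately Poisson. Inclusion–exclusion of constant order therefore approximates the set by polynomially many simple terms. The short expansion exists, but its terms point in unknown directions.

### 3.2 Overlapping Facets

Now take $K=\{x:x_0+x_i\le h\text{ for }1\le i\le N\}$ with $h\approx\sqrt{2\log N}$. A unit change in $x_0$ multiplies the expected number of violated facets by about $e^{h}$. Inclusion–exclusion of constant order fails.

We will instead approximate the indicator by $1/(1+Z)$, where $Z$ is a soft count of the violated facets. Each derivative of $Z$ is paired with a power of $1+Z$ in the denominator, so large counts are harmless.

## 4 THEORETICAL CHARACTERIZATION OF THE LEARNING COST

**Problem Reductions.** We split the input into $B$ independent Gaussian blocks. For $f:\mathbb R^n\to\mathbb R$, define
$$f^\sharp(z_1,\dots,z_B)=f\Big(\frac{z_1+\dots+z_B}{\sqrt B}\Big).$$
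This map preserves all $L^p$ norms, and a query to $f^\sharp$ is a query to $f$.

A hypothesis on the blocks can be converted back. For independent standard Gaussian vectors $x,\xi_1,\dots,\xi_B$, put
$$z_b=\frac{x}{\sqrt B}+\xi_b-\frac1B\sum_{b'}\xi_{b'}.\tag{1}$$
The $z_b$ are independent standard Gaussians with normalized sum $x$. Each fixed $\xi$ gives a hypothesis on $\mathbb R^n$, and its error averaged over $\xi$ equals the error on the blocks.

By Markov's inequality, a random $\xi$ exceeds this average by at most $\alpha$ with probability at least $\alpha/2$. Testing $O(1/\alpha)$ choices to accuracy $\alpha/2$ therefore loses at most $2\alpha$, with high constant probability.

**Problem Formulation.** For $\Lambda\ge1$, consider three classes of closed convex subsets of $\mathbb R^n$.

- $\mathcal H_n(\Lambda)$ consists of the intersections of at most $e^\Lambda$ arbitrary halfspaces.
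- $\mathcal K_n(\Lambda)$ consists of the sets that contain the origin and have $\mathbf I(K)\le\Lambda$.
- $\mathcal K_n^+(\Lambda)$ consists of the members of $\mathcal K_n(\Lambda)$ of measure at least $1/2$.

No symmetry is assumed. Sets of width at most $r$, with $r\ge1$, belong to $\mathcal K_n(9r^2)$ by Lemma 1.

### 4.1 Approximation by Product Functions

**Definition 1 (Product Norm).** A *product function* has the form
$$p(z)=\prod_{b=1}^B\big(a_b+\langle v_b,z_b\rangle\big),\qquad a_b^2+|v_b|^2=1.$$
The *product norm* $\|Q\|_\pi$ is the infimum of $\sum_i|c_i|$ over finite representations $Q=\sum_ic_ip_i$ by product functions.

Every product function has $L^2$ norm one. The family is invariant under rotations of $\mathbb R^n$.

**Theorem 1.** *Let $K\in\mathcal H_n(\Lambda)\cup\mathcal K_n(\Lambda)$, $t\in(0,1]$ and $\delta\in(0,1/2)$. Set*
$$d=\Big\lceil\frac{\log(4/\delta)}t\Big\rceil,\qquad B=\Big\lceil\frac{16d^2}{\delta^2}\Big\rceil,\qquad A=\Big(\frac{\Lambda}{t\delta}\Big)^{Cd}.$$
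*There is a function $Q$ with $\|(P_t\mathbf 1_K)^\sharp-Q\|_2\le\delta$ and $\|Q\|_\pi\le A$.*

The proof uses polyhedral sparsification, but the logarithm of the number of facets enters only the *base* of $A$. This is why the polynomial loss in the exponent disappears. The learner never constructs the polyhedron.

### 4.2 Agnostic Learning

We do not search for the best product function. We find one small subspace that accounts for the correlations with all of them.

**Theorem 2.** *Suppose an oracle returns, on each query $z$, an independent value in $[-1,1]$ with mean $F(z)$. Given $\tau,\zeta\in(0,1)$, an algorithm running in time $\mathrm{poly}(n,B,1/\tau,1/\zeta)$ outputs an efficiently evaluable orthonormal family and a function $\widehat F$ in its span. With probability at least $1-\zeta$, the orthogonal projection $\Pi$ onto this span satisfies*
$$\|\widehat F-\Pi F\|_2\le\tau,\qquad |\langle F-\Pi F,Q\rangle|\le\tau\|Q\|_\pi\quad\text{for all }Q.$$

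The algorithm truncates singular values one block at a time, as in tensor-train approximation [Oseledets, 2011] and tomography of matrix product states [Cramer et al., 2010; Bakshi et al., 2025]. Its matrices are estimated by paired queries, as in Kushilevitz and Mansour [1993]. Combining it with the boosting method of Feldman [2010] gives our main algorithmic result.

**Theorem 3.** *For $\varepsilon\in(0,1/2)$, the class $\mathcal H_n(\Lambda)\cup\mathcal K_n(\Lambda)$ is agnostically learnable with membership queries, to error $\mathrm{opt}+\varepsilon$, in time*
$$\mathrm{poly}(n)\cdot(\Lambda/\varepsilon)^{O(\Lambda\varepsilon^{-2}\log(1/\varepsilon))}.$$

**Corollary 1.** *At constant accuracy, intersections of $N$ halfspaces are agnostically learnable with queries in time $\mathrm{poly}(n)N^{O(\log\log N)}$. For sets of width at most $r$, with $r\ge2$, the time is $\mathrm{poly}(n)r^{O(r^2)}$.*

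### 4.3 Dependence on the Accuracy

Smoothing changes an indicator by $O(\sqrt{tI})$ in $L^1$, which accounts for the factor $\varepsilon^{-2}$ above. The decision region of the smoothed indicator is more stable: it changes by only $O(tI)$.

**Theorem 4.** *Let $K\in\mathcal K_n^+(I)$, $0<\alpha\le c$ and $P=P_{\alpha/I}\mathbf 1_K$. Then*
$$\gamma\big(K\setminus\{P\ge\tfrac12+\alpha\}\big)+\gamma\big(\{P>\tfrac12\}\setminus K\big)\le C\alpha.$$

This allows more smoothing, and hence a smaller degree.

**Theorem 5.** *Let $I\ge1$, $\varepsilon\in(0,1/2)$ and*
$$E=(I/\varepsilon)^{C(I/\varepsilon)\log(1/\varepsilon)}.$$

*(a) The class $\mathcal K_n^+(I)$ has an $\varepsilon$-net of size at most $\exp(nE)$ in the distance $\gamma(K\triangle K')$.*

*(b) It is properly and agnostically learnable from $nE$ random examples.*

*(c) In the realizable case, it is learnable with queries in time $\mathrm{poly}(n)E$.*

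**Theorem 6.** *Let $I\ge1$, $0<\varepsilon\le c$ and $n\ge(I/\varepsilon)^3$. Learning $\mathcal K_n^+(I)$ to error $\varepsilon$ requires at least $n\exp(cI/\varepsilon)$ labels. This holds with adaptive queries and for realizable, symmetric targets.*

Together, Theorems 5 and 6 determine the label complexity as $n\exp(\widetilde\Theta(I/\varepsilon))$. The targets in the lower bound are intersections of slabs of a common width, so the same construction gives all three lower bounds in Table 1.

## 5 EFFICACY AND LIMITS OF QUERIES

### 5.1 What Queries Buy

In the range of Theorem 6, queries can improve the exponent of the label complexity by at most logarithmic factors. Their benefit is computational. Without them, agnostic statistical-query learning of intersections of $N$ halfspaces costs $n^{\widetilde\Omega(\log N)}$ in sufficiently high dimension [Hsu et al., 2022]. We claim no efficient algorithm in Theorem 5(b).

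### 5.2 The Remaining Logarithm

At constant accuracy our exponent is $I\log I$, and the lower bound is $I$. For unrestricted convex sets, $I$ can be of order $\sqrt n$. Our results therefore do not close the gap between $2^{\Omega(\sqrt n)}$ and $n^{O(\sqrt n)}$ left by Klivans et al. [2008]. Agnostic query learning in time polynomial in $N$ also remains open.

## 6 CONCLUSION

A smoothed convex indicator is close to a combination of product functions whose total weight does not depend on the dimension. Queries can exploit this representation without identifying any facet. As a result, total influence determines the exponential cost of learning up to logarithmic factors, and intersections of halfspaces are agnostically learnable in almost polynomial time.

# Supplementary Materials

## A Definitions and Standard Facts

The *nuclear norm* $\|T\|_*$ of a tensor is the least $\sum_i|c_i|$ in a representation $T=\sum_ic_i\,u_{i1}\otimes\dots\otimes u_{ij}$ with unit vectors. The Frobenius norm is $\|T\|_F$. The *Gaussian surface area* $S(K)$ is the integral of the Gaussian density over $\partial K$.

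We use the following facts.

**(F1)** Marginals of log-concave functions are log-concave [Prékopa, 1973]. In particular, $\lambda\mapsto\gamma(\lambda K)$ on $\lambda>0$ and $s\mapsto\gamma\{\varphi\le s\}$ are log-concave for convex $K$ and $\varphi$.

**(F2)** For convex $K$ with $0<\gamma(K)<1$, the function $x\mapsto\Phi^{-1}(\gamma(K+x))$ is concave [Ehrhard, 1983].

**(F3)** Under $\gamma$ conditioned on a convex set of positive measure, an $L$-Lipschitz function has variance at most $L^2$ [Brascamp and Lieb, 1976].

**(F4)** A finite set $T\subset\mathbb R^n$ with $w=\mathbb E\max_{\theta\in T}\langle\theta,X\rangle$ contains an $\eta$-net of size at most $\exp(Cw^2/\eta^2)$. This is Sudakov's inequality [Vershynin, 2018].

**(F5)** For a polyhedron $K$, $\|\mathbf 1_K-P_t\mathbf 1_K\|_1\le2\sqrt t\,S(K)$ [Ledoux, 1994].

**(F6)** An intersection of $N$ halfspaces has $S(K)\le\sqrt{2\log N}+2$. This bound is due to Nazarov and appears in Klivans et al. [2008].

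## B Proofs for "THEORETICAL CHARACTERIZATION OF THE LEARNING COST"

### B.1 Proofs for Sec 4.1

Write a polyhedron with nonempty interior irredundantly as
$$K=\bigcap_i\{x:\langle u_i,x\rangle\le h_i\},\qquad |u_i|=1.$$
Let $a_i$ be the Gaussian surface area of facet $i$. The derivative of $\gamma(K)$ with respect to $h_i$ is $a_i$, so
$$S(K)=\sum_ia_i,\qquad \mathbf I(K)=\sum_ih_ia_i.\tag{2}$$
Every closed convex set is a decreasing limit of polyhedra. Along such a sequence, both the measure and the total influence converge by dominated convergence.

**Lemma 1.** *A polyhedron in $\mathcal K_n(\Lambda)$ with nonempty interior has $S(K)\le3\sqrt\Lambda$. Every $K\in\mathcal H_n(\Lambda)\cup\mathcal K_n(\Lambda)$ satisfies*
$$\|\mathbf 1_K-P_t\mathbf 1_K\|_1\le C\sqrt{t\Lambda}.\tag{3}$$
*For $r\ge1$, sets of width at most $r$ belong to $\mathcal K_n(9r^2)$.*

*Proof.* We use the prism argument of Nazarov [2003]. The outward prisms of height $s\le1$ over the facets are disjoint, and all $h_i$ are nonnegative. Hence
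$$1\ge\sum_ia_i\int_0^se^{-h_iv-v^2/2}\,dv\ge e^{-1/2}\Big(sS(K)-\frac{s^2\Lambda}2\Big).$$
Taking $s=\Lambda^{-1/2}$ proves the first claim.

For polyhedra, (3) now follows from (F5) and (F6). It extends to general sets by taking limits, and it is trivial for null sets.

For a polyhedron of width at most $r$, (2) gives
$$\mathbf I(K)\le rS(K)\le3r\sqrt{\max(\mathbf I(K),1)}.$$
Thus $\mathbf I(K)\le9r^2$. Pass to the limit along finite subfamilies of the defining halfspaces. ∎

The next lemma is the sparsification theorem of Nadimpalli [2026], stated with offsets. We include a proof of the form needed here and claim no novelty for it.

**Lemma 2.** *Let $\varphi(x)=\max_{i\le m}(\langle\theta_i,x\rangle+b_i)$ and $w=\mathbb E\max_i\langle\theta_i,X\rangle$. For every $\eta>0$, there is a maximum $\varphi_0$ of at most $\exp(Cw^2/\eta^2)$ affine functions, with slopes among the $\theta_i$, such that $\|\varphi-\varphi_0\|_1\le\eta$.*

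*Proof.* Take the net in (F4). Choose $v_i$ with $|v_i|\le\eta$ so that $\theta_i+v_i$ lies in the net. For $\lambda\in[0,1]$, define
$$V(\lambda)=\inf_{J,\,b'}\Big\|\varphi-\max_{i\in J}\big(\langle\theta_i+\lambda v_i,\cdot\rangle+b_i'\big)\Big\|_1,$$
where $J$ is nonempty and the offsets $b_i'$ are real. Then $V(0)=0$, and $V$ is Lipschitz.

The infimum is attained. Along a minimizing sequence the largest offset is bounded. Pass to a subsequence on which $J$ is fixed and every offset converges in $[-\infty,\infty)$. Discard the offsets tending to $-\infty$ and apply dominated convergence.

Fix $\lambda<1$ and a minimizer. Remove repeated affine functions, and then those that attain the maximum only on a null set. Each remaining index $i$ attains the maximum on a convex cell $D_i$ of positive measure, and the maximizing index is almost surely unique.

Increase $\lambda$ by $h$, and decrease $b_i'$ by $h\,\mathbb E[\langle v_i,X\rangle\mid D_i]$. Almost everywhere on $D_i$, the derivative of the maximum at $h=0$ is
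$$\langle v_i,x\rangle-\mathbb E[\langle v_i,X\rangle\mid D_i].$$
By (F3), this derivative has $L^1$ norm at most $\eta$. Dominated convergence gives $V(\lambda+h)\le V(\lambda)+\eta h+o(h)$.

Therefore $V(1)\le\eta$. At $\lambda=1$ all slopes lie in the net, and we keep the largest offset for each slope. ∎

**Lemma 3.** *Let $K\in\mathcal H_n(\Lambda)\cup\mathcal K_n(\Lambda)$ and $\rho\in(0,1/2)$. There are a smooth $f:\mathbb R^n\to[0,1]$ and a number $1\le\beta\le(\Lambda/\rho)^C$ such that*
$$\|\mathbf 1_K-f\|_1\le4\rho,\qquad\|\nabla^jf(x)\|_*\le(\beta j)^j\quad\text{for all }x\text{ and }j\ge1.$$

*Proof.* If $\gamma(K)\le\rho$ or $K=\mathbb R^n$, a constant suffices. Otherwise, we first construct a convex function $\varphi$ with $K=\{\varphi\le0\}$.

For $K\in\mathcal H_n(\Lambda)$, take $\varphi(x)=\max_i(\langle u_i,x\rangle-h_i)$.

For $K\in\mathcal K_n(\Lambda)$, replace $K$ by a containing polyhedron in $\mathcal K_n(2\Lambda)$, at an $L^1$ cost of at most $\rho$. Then take
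$$\varphi(x)=\max_i\frac{\langle u_i,x\rangle-h_i}{1+h_i}.$$

In both cases the slopes have norm at most one. Put $\mu=\gamma(K)>\rho$. The derivative of $\gamma\{\varphi\le s\}$ at zero is $S(K)$ in the first case and $S(K)+\mathbf I(K)$ in the second. Both are at most $C\Lambda$. By (F1), for $s\ge0$,
$$\gamma\{\varphi\le s\}\le\mu\exp(C\Lambda s/\mu).$$
Choosing $s=c\rho/\Lambda$ gives
$$\gamma\{0<\varphi\le s\}\le\rho.\tag{4}$$

Next we obtain $\varphi_0=\max_{a\le N}\ell_a$, where the $\ell_a$ are affine with slopes $\theta_a$ of norm at most one, such that
$$\gamma\{|\varphi-\varphi_0|>s/3\}\le\rho,\qquad\log N\le(\Lambda/\rho)^C.\tag{5}$$
In the first case take $\varphi_0=\varphi$. In the second, $\operatorname{Var}\varphi\le1$ and $\gamma\{\varphi\le0\}>\rho$, so $\mathbb E\varphi\le\rho^{-1/2}$. The offsets of $\varphi$ lie in $[-1,0]$, so its slopes have $w\le1+\rho^{-1/2}$. Lemma 2 with $\eta=\rho s/3$ and Markov's inequality give (5).

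We now use a soft maximum, as is common in Gaussian approximation [Chernozhukov et al., 2013]. Set
$$\beta=\frac6s\log\frac N\rho,\qquad Z(x)=\sum_{a\le N}e^{\beta(\ell_a(x)-s/2)},\qquad f=\frac1{1+Z}.$$
If $\varphi_0\le s/3$, then $Z\le\rho$. If $\varphi_0\ge2s/3$, then $Z\ge1/\rho$. Thus $|f-\mathbf 1_K|\le\rho$ outside the events in (4) and (5). Including the initial replacement, the total $L^1$ error is at most $4\rho$.

The tensor $\nabla^iZ$ is a positive combination of the tensors $\beta^i\theta_a^{\otimes i}$, with total weight $Z$. Hence $\|\nabla^iZ\|_*\le\beta^iZ$. The chain rule gives
$$\nabla^jf=\sum_{\mathcal P}\frac{(-1)^{|\mathcal P|}\,|\mathcal P|!}{(1+Z)^{|\mathcal P|+1}}\bigotimes_{D\in\mathcal P}\nabla^{|D|}Z.$$
Here $\mathcal P$ ranges over partitions of $\{1,\dots,j\}$, and each factor occupies the tensor positions in its block.

Each summand has nuclear norm at most $|\mathcal P|!\,\beta^j$. The sum $\sum_{\mathcal P}|\mathcal P|!$ counts ordered partitions, and so is at most $j^j$. ∎

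**Proof of Theorem 1.** Apply Lemma 3 with $\rho=\delta^2/16$. Since $|f-\mathbf 1_K|\le1$, we have $\|f-\mathbf 1_K\|_2\le\delta/2$.

Let $T_j=\mathbb E\nabla^jf(X)$, and let $f_j$ be the Hermite component of $f$ of degree $j$. Gaussian integration by parts gives $\|f_j\|_2^2=\|T_j\|_F^2/j!$. Define
$$Q_j(z)=B^{-j/2}\sum_{b_1<\dots<b_j}\langle T_j,z_{b_1}\otimes\dots\otimes z_{b_j}\rangle,\qquad Q=\sum_{j=0}^de^{-tj}Q_j.$$

Integration by parts also shows that $Q_j$ is the orthogonal projection of $f^\sharp$ onto the monomials using one coordinate from each of $j$ distinct blocks. These monomials lie in Hermite level $j$, and the lift preserves Hermite levels. Therefore $Q_j$ is also the projection of $f_j^\sharp$. For $j\le d$,
$$\|Q_j\|_2^2=\binom BjB^{-j}\|T_j\|_F^2=\|f_j\|_2^2\prod_{i<j}\Big(1-\frac iB\Big)\ge\Big(1-\frac{d^2}B\Big)\|f_j\|_2^2.$$
Since $P_tf=\sum_je^{-tj}f_j$ and $\|f\|_2\le1$,
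$$\|(P_tf)^\sharp-Q\|_2^2\le\frac{d^2}B+e^{-2td}\le\frac{\delta^2}8.$$
The approximation bound follows because $P_t$ is an $L^2$ contraction.

A tensor product of unit vectors, evaluated on distinct blocks, is a product function. Thus $\|Q_0\|_\pi\le1$, and for $j\ge1$,
$$\|Q_j\|_\pi\le\binom BjB^{-j/2}(\beta j)^j\le(e\beta\sqrt B)^j.$$
Summing over $j\le d$ gives $\|Q\|_\pi\le A$. ∎

### B.2 Proofs for Sec 4.2

**Proof of Theorem 2.** Put $\kappa=(\tau/B)^2$. We construct vectors $\psi_b(z_1,\dots,z_b)$ with orthonormal coordinate functions, starting from $\psi_0=1$.

*Construction.* At step $b$, write $u=(z_1,\dots,z_b)$ and $z_+=(z_{b+1},\dots,z_B)$. The vector
$$w_b(u)=\psi_{b-1}(z_1,\dots,z_{b-1})\otimes(1,z_b)$$
has orthonormal coordinates. Define
$$m_b(z_+)=\mathbb E_u[F(u,z_+)w_b(u)],\qquad G_b=\mathbb E[m_bm_b^{\mathsf T}].$$
The matrix $G_b$ is positive semidefinite, and Bessel's inequality gives $\operatorname{tr}G_b\le1$. For an independent copy $u'$ of $u$,
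$$G_b=\mathbb E\big[F(u,z_+)F(u',z_+)\,w_b(u)w_b(u')^{\mathsf T}\big].$$

Two oracle calls give an unbiased estimate of this matrix in which each entry has second moment at most one. By averaging and symmetrizing, we obtain $\widehat G_b$ with $\|\widehat G_b-G_b\|_{\mathrm{op}}\le\kappa/4$, except with probability $\zeta/(2B)$. By Chebyshev's inequality, the number of calls is polynomial in $\dim w_b$, $B$, $1/\kappa$ and $1/\zeta$.

Let the columns of $U_b$ be orthonormal eigenvectors of $\widehat G_b$ for all eigenvalues at least $\kappa/2$. Set $\psi_b=U_b^{\mathsf T}w_b$, allowing an empty vector. Weyl's inequality and the trace bound give $\dim\psi_b\le4/\kappa$. Moreover,
$$q^{\mathsf T}G_bq\le\kappa|q|^2\quad\text{whenever }U_b^{\mathsf T}q=0.\tag{6}$$

All matrices have polynomial size, and $\psi_B$ is evaluated by $B$ matrix multiplications. Output its coordinates. The coefficients $\mathbb E[F\psi_B]$ also have unbiased estimates with second moment at most one. Averaging gives $\widehat F$ with $\|\widehat F-\Pi F\|_2\le\tau$, except with probability $\zeta/2$.

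*Correctness.* Let $\Pi_b$ be the orthogonal projection onto functions of the form $\langle\psi_b(u),g(z_+)\rangle$, where $g$ is square-integrable. These spaces decrease with $b$. Also, $\Pi_0$ is the identity and $\Pi_B=\Pi$.

Fix a product function $p$, and let $p_+$ be the product of its factors after block $b$. Its factor in block $b$ is affine, so
$$\Pi_{b-1}p=\langle q_0,w_b(u)\rangle\,p_+(z_+)$$
for some $|q_0|\le1$. Applying $\Pi_b$ replaces $q_0$ by $U_bU_b^{\mathsf T}q_0$. With $q=q_0-U_bU_b^{\mathsf T}q_0$, Cauchy–Schwarz and (6) give
$$|\langle F,(\Pi_{b-1}-\Pi_b)p\rangle|=\big|\mathbb E[\langle q,m_b\rangle p_+]\big|\le\sqrt{q^{\mathsf T}G_bq}\le\sqrt\kappa.$$
Summing over $b$ yields $|\langle F-\Pi F,p\rangle|\le\tau$. The claim for $Q$ follows by linearity. ∎

**Proof of Theorem 3.** Put $\alpha=\varepsilon/10$, $t=c\alpha^2/\Lambda$ and $\delta=\alpha/4$. Take $A$ and $B$ from Theorem 1.

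For any $K$ in the class, let $\chi=(2\mathbf 1_K-1)^\sharp$ and $Q_K=2Q-1$. By (3) and Theorem 1,
$$\|\chi-Q_K\|_1\le\alpha,\qquad\|Q_K\|_2\le2,\qquad\|Q_K\|_\pi\le2A+1.\tag{7}$$

Write $Y=y^\sharp$ and set $\operatorname{sign}0=1$. We maintain a function $H$ with values in $[-1,1]$, initially zero. In each round, apply Theorem 2 to $R=(Y-H)/2$ with $\tau=\alpha/(2A+1)\le\alpha/2$. Then proceed as follows.

1. If $\|\widehat R\|_2\ge\alpha$, set $g=\widehat R/\|\widehat R\|_2$.
2. Otherwise, estimate $\langle R,\operatorname{sign}H\rangle$ to within $\alpha/2$. If the estimate is at most $-\alpha$, set $g=-\operatorname{sign}H$. If not, stop.
3. Replace $H$ by $H+\alpha g$, clipped to $[-1,1]$.

In every update, $\|g\|_2=1$ and $\langle R,g\rangle\ge\alpha/2$. For step 1, this follows from $\langle R,g\rangle=\langle\Pi R,g\rangle\ge\|\widehat R\|_2-\tau$.

Clipping cannot increase the distance to $Y$. Each update therefore decreases $\|Y-H\|_2^2$ by at least $4\alpha\langle R,g\rangle-\alpha^2\ge\alpha^2$. There are at most $\alpha^{-2}$ updates, so we may give each estimation step failure probability $c\alpha^2$.

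At termination, $\|\Pi R\|_2\le3\alpha/2$ and $\langle R,\operatorname{sign}H\rangle\ge-3\alpha/2$. By (7),
$$\langle R,\chi\rangle\le\alpha+\langle R-\Pi R,Q_K\rangle+\langle\Pi R,Q_K\rangle\le5\alpha.$$
Since $Y=H+2R$,
$$\langle Y,\chi\rangle\le\|H\|_1+10\alpha,\qquad\langle Y,\operatorname{sign}H\rangle\ge\|H\|_1-3\alpha.$$
These inequalities hold for every $K$ in the class. Hence $\operatorname{sign}H$ has error at most $\mathrm{opt}+6.5\alpha$. Conversion by (1) adds at most $2\alpha$.

We evaluate $H$ by replaying its updates. The total time is $\mathrm{poly}(n,A,B,1/\alpha)$, which is the stated bound. ∎

Corollary 1 follows by taking $\Lambda=\max(1,\log N)$ and $\Lambda=9r^2$, respectively.

### B.3 Proofs for Sec 4.3

**Proof of Theorem 4.** Assume $K\ne\mathbb R^n$. Put $t=\alpha/I$ and $\mu=\gamma(K)\ge1/2$.

If $e^{-t}x\notin K$, a separating hyperplane shows that $P(x)\le1/2$. Thus both $K$ and $\{P>1/2\}$ lie in $e^tK$. By (F1),
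$$\gamma(e^tK)\le\mu\exp\big((e^t-1)I/\mu\big)\le\mu+C\alpha.\tag{8}$$
It remains to prove that $\gamma\{P\ge1/2+\alpha\}\ge\mu-C\alpha$.

By (F2), $\Phi^{-1}\circ P$ is concave. Therefore
$$G(s)=\gamma\{P\ge\Phi(s)\}$$
is nonincreasing and log-concave. For a standard Gaussian scalar $\xi$, the variable $\Phi(\xi)$ is uniform on $[0,1]$. Hence
$$\mathbb EG(\xi)=\mathbb EP(X)=\mu.$$

By (3) and Markov's inequality, $|G(s)-\mu|\le C\sqrt\alpha$ for $s\in[0,2]$. Let $\eta=\Phi^{-1}(1/2+\alpha)\le3\alpha$. For small $\alpha$, the concave function $\log G$ has a supporting line at $\eta$, with slope $-\kappa$ satisfying
$$0\le\kappa\le\log G(\eta)-\log G(\eta+1)\le C\sqrt\alpha.$$
Consequently,
$$\mu\le G(\eta)\,\mathbb Ee^{-\kappa(\xi-\eta)}=G(\eta)e^{\kappa\eta+\kappa^2/2}\le G(\eta)e^{C\alpha}.$$
Thus $G(\eta)\ge\mu-C\alpha$. The two terms in the theorem are at most $\gamma(e^tK)-G(\eta)$ and $\gamma(e^tK)-\mu$, so (8) completes the proof. ∎

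**Proof of Theorem 5.** Put $\alpha=c\varepsilon$, $t=\alpha/I$ and $\delta=\alpha^2$. Take $A$, $B$ and $Q$ from Theorem 1, and write $F_K=(P_t\mathbf 1_K)^\sharp$. Every fixed polynomial in $A$, $B$ and $1/\alpha$ is at most $E$, once the constant in $E$ is large enough.

*(a)* We use Maurey's sampling argument. Product functions are closed under negation, so $Q/A$ is the mean of a random product function. The average of $M=\lceil A^2/\delta^2\rceil$ independent copies has mean squared $L^2$ error at most $1/M$. Thus some function $(A/M)\sum_{i\le M}p_i$ lies within $\delta$ of $Q$.

This function is specified by $MB$ unit vectors in $\mathbb R^{n+1}$. Round each to a $\delta/(AB)$-net of the sphere. By telescoping the products, this changes the function by at most $\delta$ in $L^2$.

Every $F_K$ is therefore within $3\delta$ of one of at most
$$(3AB/\delta)^{(n+1)MB}\le\exp(nE)$$
functions. If $K$ and $K'$ are assigned the same function, then $\|F_K-F_{K'}\|_2\le6\delta$. Outside the exceptional sets of Theorem 4, every point of $K\triangle K'$ has $|P_t\mathbf 1_K-P_t\mathbf 1_{K'}|\ge\alpha$. Hence
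$$\gamma(K\triangle K')\le C\alpha+36\delta^2/\alpha^2\le\varepsilon.$$
Choose one set for each function that is used.

*(b)* Minimize empirical error over an $\varepsilon/2$-net, as in Benedek and Itai [1991]. Hoeffding's inequality and a union bound show that $O(\varepsilon^{-2}\log(2|\text{net}|))$ examples suffice. Increase the constant in $E$ to absorb the extra factors.

*(c)* One query to $K$ at a randomly perturbed point gives an unbiased oracle for $F=F_K$. Apply Theorem 2 with $\tau=\delta^2/A$. Then
$$\|F-\Pi F\|_2^2=\langle F-\Pi F,Q\rangle+\langle F-\Pi F,F-Q\rangle\le\delta^2+\delta\|F-\Pi F\|_2.$$
It follows that $\|F-\widehat F\|_2\le3\delta$.

Predict membership when $\widehat F\ge1/2+\alpha/2$. By Theorem 4 and Chebyshev's inequality, the error is at most $C\alpha+36\delta^2/\alpha^2$. Convert the hypothesis by (1). ∎

**Proof of Theorem 6.** For a standard Gaussian scalar $\xi$, put
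$$r^2=\frac I{32\varepsilon},\qquad p=\Pr[|\xi|>r],\qquad N=\Big\lfloor\frac{16\varepsilon}p\Big\rfloor,\qquad M=\big\lfloor e^{n/(8r^4)}\big\rfloor.$$
The number $r$ is large because $\varepsilon$ is small, and $\varepsilon\ge1/(32r^2)$. Gaussian tail bounds give $e^{r^2/3}\le N\le e^{r^2}$ and $15\varepsilon\le Np\le16\varepsilon$.

*The family.* Two independent uniform unit vectors have inner product exceeding $r^{-2}$ in absolute value with probability at most $2e^{-n/(2r^4)}$. Since $n\ge32^3r^6$, a union bound gives $NM$ unit vectors $u_{i,j}$ with all pairwise inner products at most $r^{-2}$ in absolute value.

For $a\in[M]^N$, define
$$K_a=\{x:|\langle u_{i,a_i},x\rangle|\le r\text{ for all }i\le N\}.$$
This set is symmetric and has measure at least $1-Np\ge1/2$. By (2) and the Gaussian tail lower bound,
$$\mathbf I(K_a)\le2Nr\,\Phi'(r)\le Np(r^2+1)\le I.$$

*Separation.* Any two distinct slabs are violated together with probability at most $Cp^2$. To see this, condition on the first Gaussian coordinate. It exceeds $2r$ in absolute value with probability at most $p^2$. Otherwise the conditional mean of the second coordinate is at most $2/r$ in absolute value, and its conditional variance is at most one. Its conditional probability of violation is then at most $2\Phi(-r+2/r)\le Cp$.

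A greedy construction gives a code in $[M]^N$ with Hamming distance at least $N/2$ and size at least
$$\frac{M^N}{2^NM^{N/2}}\ge M^{N/4}.$$
For distinct codewords $a,a'$, at most $2N$ slabs occur in total, and at least $N$ occur in exactly one of the two sets. A point violating one of these latter slabs and no other lies in $K_a\triangle K_{a'}$. For small $\varepsilon$,
$$\gamma(K_a\triangle K_{a'})\ge N(p-2CNp^2)\ge Np/2>2\varepsilon.$$

*Counting labels.* A hypothesis can be within $\varepsilon$ of at most one target in this family. Fix all the learner's randomness, including any unlabeled examples. With $q$ binary labels it can produce at most $2^q$ hypotheses. Its success probability on a uniformly chosen codeword is therefore at most $2^qM^{-N/4}$.

Success probability $2/3$ requires
$$q\ge\frac N4\log_2M-1\ge\frac{cnN}{r^4}\ge n\exp(cI/\varepsilon).\qquad∎$$
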